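# The Residual Gap of Two Three-term Recurrences for Krylov Space Solvers by Telescoping Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Gutknecht, Paige and Strakoš showed that in a Krylov space solver built on two three-term recurrences, the gap between the true and the recursive residual is a sum of local rounding errors weighted by products of the recurrence coefficients. We obtain their formula in a few lines from a first order recurrence for the increments of the gap.

For conjugate gradients with a symmetric positive definite matrix $A$, their finite precision bounds on these products rest on Greenbaum's backward error theory. We prove the bounds directly, by summing three scalar recurrences. We assume that there is no underflow or overflow and that $(n+1)^2(N+m^{3/2})\epsilon\,\kappa(A)$ is sufficiently small. Here $n$ is the step number, $N$ the order of $A$, $m$ the maximal number of nonzeros per row, and $\epsilon$ the roundoff unit. The same argument replaces $\kappa^2(A)$ in their uniform bound by $\kappa(A)$.

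**Keywords.** Krylov space method, three-term recurrence, conjugate gradient method, residual gap, roundoff

## 1 Introduction

Consider a linear system $Ax=b$ of order $N$ and a solver that starts from $x_0$ and $r_0:=b-Ax_0$ and updates its *residuals* and *iterates* by

$$
\begin{aligned}
r_{j+1}&:=(Ar_j-\alpha_jr_j-\beta_{j-1}r_{j-1})/\gamma_j,\\
x_{j+1}&:=-(r_j+\alpha_jx_j+\beta_{j-1}x_{j-1})/\gamma_j,
\end{aligned}
\qquad \gamma_j:=-\alpha_j-\beta_{j-1}\ne0. \tag{1.1}
$$

Throughout, quantities with index $-1$ are zero. The Chebyshev iteration, the conjugate gradient (CG) method and the biconjugate gradient method can all be written in this way. In exact arithmetic the same vectors result from three two-term recurrences,

$$
r_{j+1}:=r_j-\omega_jAp_j,\qquad x_{j+1}:=x_j+\omega_jp_j,\qquad p_{j+1}:=r_{j+1}+\psi_jp_j, \tag{1.2}
$$

where $p_0:=r_0$, $\omega_j=-1/\gamma_j$ and $\psi_j=\beta_j/\gamma_j$.

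Roundoff opens a *gap* $f_j\equiv b-Ax_j-r_j$. Greenbaum [4] showed that for (1.2) the gap is a plain sum of local errors. The main result of Gutknecht, Paige and Strakoš [6, (4.6), (5.9)], see also [7], is that for (1.1) the local errors are weighted by the *multipliers*

$$
\mu_{jk}\equiv\prod_{i=j+1}^{k}\frac{\beta_{i-1}}{\gamma_i},\qquad 0\le j\le k,\qquad \mu_{jj}=1. \tag{1.3}
$$

They give two derivations. One superposes solutions of a second order difference equation, following Grcar [2], and discards terms of order $\epsilon^2$. The other factors a rectangular tridiagonal matrix, partitions it, and inverts the factors.

In Section 3 we just add the two lines of (1.1) and pass to increments. Increments go back to Rutishauser [11], who used them to rearrange the algorithm. The resulting relation is also implicit in the columns of [6, (5.7)]. The simplification is that it can be derived and solved without the surrounding apparatus.

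The larger saving concerns CG. The finite precision bounds on the multipliers in [6, (9.9), (9.10)] are inferred from the backward error theory of Greenbaum [3] and Greenbaum and Strakoš [5], which builds on Paige's analysis [9, 10]. The simplest version of that theory known to us is due to Chen [1]. It uses a commutator identity for the Gram matrix of the Lanczos vectors, a dilation to a larger space, and a symmetric correction. Sinha [12] also treats CG through enlarged models. Related gap estimates for inexact matrix-vector products are given in [14].

Section 5 proves the bounds from the recurrence itself, with no Gram matrix, Ritz values or enlarged problem. It assumes that $A$ is symmetric positive definite and numerically nonsingular in the sense of (5.2). We borrow the expansion of the direction vectors from Hestenes and Stiefel [8], and the estimate for consecutive residuals from Paige [9]. The idea that CG identities survive roundoff through local orthogonality alone is that of Strakoš and Tichý [13].

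## 2 Local roundoff

From now on the vectors and coefficients are the computed ones. As in [6], there is no underflow or overflow, and

$$
\mathrm{fl}(a\pm b)=a(1+\epsilon_1)\pm b(1+\epsilon_2),\qquad
\mathrm{fl}(a\ \mathrm{op}\ b)=(a\ \mathrm{op}\ b)(1+\epsilon_3),\qquad |\epsilon_i|\le\epsilon,
$$

where op is multiplication or division. Let $A$ have at most $m\ge1$ nonzeros per row, assume $(m+3)\epsilon<1$, and put $\bar\epsilon\equiv\epsilon/(1-(m+3)\epsilon)$. A product of $k\le m+3$ factors $1+\epsilon_i$ then differs from 1 by at most $k\bar\epsilon$.

Define the local errors $g_j$, $h_j$ and $\varepsilon_j$ by

$$
\gamma_jr_{j+1}+\alpha_jr_j+\beta_{j-1}r_{j-1}=Ar_j+g_j, \tag{2.1}
$$

$$
\gamma_jx_{j+1}+\alpha_jx_j+\beta_{j-1}x_{j-1}=-r_j+h_j, \tag{2.2}
$$

$$
\gamma_j+\alpha_j+\beta_{j-1}=\varepsilon_j. \tag{2.3}
$$

We keep two further conventions of [6]. First, $|\varepsilon_j|\le\nu\epsilon(|\alpha_j|+|\beta_{j-1}|)$ for a constant $\nu$, and $\nu=1$ if $\gamma_j$ is evaluated as in (1.1). Second, the two outer terms of each numerator in (1.1) are added first. Counting the roundings that affect each term gives, componentwise,

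$$
\begin{aligned}
|g_j|&\le\bar\epsilon\,\bigl[(m+3)|A||r_j|+3|\alpha_jr_j|+4|\beta_{j-1}r_{j-1}|\bigr],\\
|h_j|&\le\bar\epsilon\,\bigl[3|r_j|+3|\alpha_jx_j|+4|\beta_{j-1}x_{j-1}|\bigr],\\
|f_0|&\le\bar\epsilon\,\bigl[(m+1)|A||x_0|+|b|\bigr].
\end{aligned} \tag{2.4}
$$

The three local errors will occur only in the combination

$$
s_j\equiv\varepsilon_j(Ax_j+r_j)-g_j-Ah_j.
$$

With $v_j\equiv|A||x_j|+|r_j|$, the triangle inequality gives

$$
|s_j|\le\bar\epsilon\,\Bigl[(m+6)|A||r_j|+\bigl((3+\nu)|\alpha_j|+\nu|\beta_{j-1}|\bigr)v_j+4|\beta_{j-1}|v_{j-1}\Bigr]. \tag{2.5}
$$

## 3 The gap between the true and the recursive residuals

Put $y_j\equiv Ax_j+r_j=b-f_j$. When $A$ times (2.2) is added to (2.1), the terms $Ar_j$ cancel:

$$
\gamma_jy_{j+1}+\alpha_jy_j+\beta_{j-1}y_{j-1}=g_j+Ah_j.
$$

Subtract this equation from (2.3) multiplied by $y_j$. Since $y_j-y_i=f_i-f_j$, we get

$$
\gamma_j(f_{j+1}-f_j)=\beta_{j-1}(f_j-f_{j-1})+s_j. \tag{3.1}
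$$

This is a first order recurrence for the increments, with $\beta_{-1}=0$. Hence $f_{k+1}-f_k=\sum_{j\le k}\mu_{jk}s_j/\gamma_j$, and summing over $k$ proves the main result.

**Theorem 1.** *In the arithmetic of Section 2, for any matrix $A$ and any coefficients with $\gamma_0,\dots,\gamma_n\ne0$, the vectors computed by (1.1) satisfy*

$$
f_{n+1}=f_0+\sum_{j=0}^{n}\left(1+\frac{\beta_j}{\gamma_{j+1}}+\dots+\frac{\beta_j\cdots\beta_{n-1}}{\gamma_{j+1}\cdots\gamma_n}\right)\frac{s_j}{\gamma_j}, \tag{3.2}
$$

*where $f_0$ and $s_j$ are bounded by (2.4) and (2.5).*

No higher order terms have been neglected. Formula (3.2) is [6, (5.9)] written out, and with $l_j=-s_j/\gamma_j$ it is an exact form of [6, (4.6)]. For $\nu=1$, the bound (2.5) agrees to first order with the first inequality of [6, (5.10)]. (The condensed second inequality there omits the term $|\beta_{j-1}|v_j$.)

## 4 Comparison with the two-term recurrences

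For completeness we recall Greenbaum's argument [4]. Let $g_j'$ and $h_j'$ be the errors committed in the first two updates of (1.2). The terms $\omega_jAp_j$ cancel in $Ax_{j+1}+r_{j+1}$, and counting roundings as before gives

$$
f_{n+1}=f_0-\sum_{j=0}^n(g_j'+Ah_j'),\qquad
|g_j'+Ah_j'|\le\bar\epsilon\,\bigl[v_j+(m+4)|A||\omega_jp_j|\bigr]. \tag{4.1}
$$

Here $|\omega_jp_j|\le|x_j|+|x_{j+1}|$ up to terms of order $\epsilon$, and no multipliers appear.

A scalar example shows that the amplification in (3.2) does occur. Use binary arithmetic with rounding to nearest and ties to even. Let $M$ be a power of two with $4\le M\le1/(4\epsilon)$, and take

$$
A=x_0=1,\qquad b=1+2\epsilon,\qquad \alpha_0=2,\qquad \beta_0=-M,\qquad \alpha_1=M+1.
$$

Both implementations compute $r_0=2\epsilon$, $r_1=\epsilon$, $r_2=-M\epsilon$ and $x_1=1$. Then (1.1) gives $x_2=1$ and $f_2=(M+2)\epsilon$, whereas (1.2) gives $x_2=1+M\epsilon$ and $f_2=2\epsilon$.

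## 5 A special case: conjugate gradients

Now let $A$ be real symmetric positive definite, with extreme eigenvalues $\lambda\le\Lambda$ and condition number $\kappa=\Lambda/\lambda$. Norms are Euclidean. The three-term CG method [11], [6, (9.1)–(9.3)] evaluates

$$
\alpha_j:=\frac{r_j^TAr_j}{r_j^Tr_j},\qquad
\beta_{j-1}:=\gamma_{j-1}\frac{r_j^Tr_j}{r_{j-1}^Tr_{j-1}}\quad(j\ge1),\qquad
\gamma_j:=-\alpha_j-\beta_{j-1}. \tag{5.1}
$$

We consider steps $0,\dots,n$ and suppose that none of $r_0,\dots,r_n$ turns out to be zero. In [6] the matrix is assumed numerically nonsingular, with the details left to [3, 5]. We use the precise condition

$$
\vartheta\equiv C(n+1)^2\delta\kappa\le\tfrac12,\qquad \delta\equiv(N+m^{3/2})\epsilon, \tag{5.2}
$$

where $C$ is a sufficiently large absolute constant. Define, without rounding,

$$
\rho_j\equiv\|r_j\|^2,\qquad c_j\equiv-\frac{\gamma_j}{\rho_j},\qquad z_j\equiv\frac{r_j}{\rho_j},\qquad
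q_k\equiv\sum_{j=0}^kz_j,\qquad \sigma_k\equiv\sum_{j=0}^k\|z_j\|^2=\sum_{j=0}^k\frac1{\rho_j}.
$$

In exact arithmetic $\mu_{jk}=c_j/c_k$ and $q_k=p_k/\rho_k$, and identities of Hestenes and Stiefel [8] give

$$
c_k=q_k^TAq_k\ge\lambda\|q_k\|^2=\lambda\sigma_k.
$$

We shall prove that both equalities remain nearly true under roundoff, even when the $z_j$ are far from orthogonal.

### 5.1 Conjugate gradients: the perturbed recurrence

In this subsection $r_0,\dots,r_l$ may be any nonzero vectors and $c_0,\dots,c_l$ any real numbers such that, for some $\eta\ge0$ with $24(l+1)^2\eta\le\lambda$,

$$
Az_j=c_j(r_j-r_{j+1})-c_{j-1}(r_{j-1}-r_j)+u_j,\qquad\|u_j\|\le\eta\|z_j\|\qquad(0\le j<l), \tag{5.3}
$$

$$
|z_j^TAz_j-c_j-c_{j-1}|\le\eta\|z_j\|^2\qquad(0\le j\le l). \tag{5.4}
$$

We show that then

$$
c_k\ge\bigl(\lambda-12(k+1)^2\eta\bigr)\sigma_k\ge\tfrac12\lambda\sigma_k\qquad(0\le k\le l). \tag{5.5}
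$$

Let $\tau_k\equiv\sum_{j\le k}\|z_j\|$, so that $\|q_k\|\le\tau_k$ and $\tau_k^2\le(k+1)\sigma_k$. Summing (5.3) gives

$$
\|Aq_k-c_k(r_k-r_{k+1})\|\le\eta\tau_k\qquad(k<l). \tag{5.6}
$$

We follow three scalars that vanish in exact CG:

$$
a_j\equiv c_jr_j^Tr_{j+1},\qquad e_j\equiv q_j^TAq_j-c_j,\qquad d_j\equiv q_{j-1}^Tr_j.
$$

First, the inner product of (5.3) with $r_j=\rho_jz_j$ reads

$$
a_j+a_{j-1}=r_j^Tu_j-\rho_j(z_j^TAz_j-c_j-c_{j-1}).
$$

The right side has modulus at most $2\eta$. Hence $|a_{j-1}|\le2j\eta$ for $j\le l$.

Second, expanding $q_j=q_{j-1}+z_j$ gives

$$
e_j-e_{j-1}=(z_j^TAz_j-c_j-c_{j-1})+2(z_j^TAq_{j-1}+c_{j-1}).
$$

By (5.6) and $z_j^Tr_j=1$, the last bracket differs from $a_{j-1}\|z_j\|^2$ by at most $\eta\tau_{j-1}\|z_j\|$. So $|e_j-e_{j-1}|\le\eta(\tau_j^2-\tau_{j-1}^2)+4j\eta\|z_j\|^2$, and summation yields

$$
|e_k|\le5(k+1)\eta\sigma_k\qquad(k\le l). \tag{5.7}
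$$

Third, $q_k^T(r_k-r_{k+1})=1+d_k-d_{k+1}$. The inner product of $q_k$ with the vector in (5.6) is therefore $e_k+c_k(d_{k+1}-d_k)$, and

$$
|c_k(d_{k+1}-d_k)|\le|e_k|+\eta\tau_k^2\le6(k+1)\eta\sigma_k\qquad(k<l). \tag{5.8}
$$

Now suppose that $\lambda|d_j|\le6k(k+1)\eta$ for all $j\le k$. This is true for $k=0$, as $d_0=0$. Since $\|q_k\|^2=\sum_{j\le k}(1+2d_j)\|z_j\|^2$, we have

$$
c_k\ge\lambda\|q_k\|^2-|e_k|\ge\bigl(\lambda-12k(k+1)\eta-5(k+1)\eta\bigr)\sigma_k,
$$

which implies (5.5) for this $k$. If $k<l$, then (5.8) gives $\lambda|d_{k+1}-d_k|\le12(k+1)\eta$, so $\lambda|d_{k+1}|\le6(k+1)(k+2)\eta$. This proves (5.5) by induction.

### 5.2 Conjugate gradients: the computed coefficients

It remains to check (5.3) and (5.4) for the computed quantities. Take $C\ge50$, so that $(n+1)\delta\le1/100$. The constants in $\mathcal O(\cdot)$ below are absolute and independent of $C$.

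Put $t_j\equiv c_{j-1}\rho_j$. We have $\|\,|A|\,\|\le\|A\|_\infty\le\sqrt m\,\Lambda$, and each term of an inner product is rounded at most $N$ times. So (5.1) gives

$$
\alpha_j=\rho_jz_j^TAz_j+\mathcal O(\delta\Lambda),\qquad
\beta_{j-1}=-t_j\bigl(1+\mathcal O(\delta)\bigr), \tag{5.9}
$$

where the Rayleigh quotient $\rho_jz_j^TAz_j$ lies in $[\lambda,\Lambda]$. Suppose for the moment that

$$
0\le c_{j-1}\max\{\rho_{j-1},\rho_j\}\le2\Lambda. \tag{5.10}
$$

Then $0\le t_j\le2\Lambda$ and $t_j\|r_{j-1}\|\le2\Lambda\|r_j\|$. By Section 2, $\varepsilon_j=\mathcal O(\delta\Lambda)$ and $\|g_j\|=\mathcal O(\delta\Lambda)\|r_j\|$. Thus (2.3) and (5.9) give $\alpha_j+\gamma_j-t_j=\mathcal O(\delta\Lambda)$. The defects in (5.4) and (5.3), multiplied by $\rho_j$, are

$$
\rho_jz_j^TAz_j+\gamma_j-t_j
\qquad\text{and}\qquad
\rho_ju_j=(\alpha_j+\gamma_j-t_j)r_j+(\beta_{j-1}+t_j)r_{j-1}-g_j,
$$

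the latter by (2.1). Their sizes are $\mathcal O(\delta\Lambda)$ and $\mathcal O(\delta\Lambda)\|r_j\|$. So there is an absolute constant $C_0$ such that, with $\eta\equiv C_0\delta\Lambda$, condition (5.10) implies (5.4) at index $j$. It also implies (5.3) if $\gamma_j\ne0$.

Take $C\ge12C_0$, so that (5.2) gives $24(n+1)^2\eta\le\lambda$. Put $\lambda'\equiv\lambda-12(n+1)^2\eta$ and $\Lambda'\equiv\Lambda+\eta\le2\Lambda$. We show for $k=0,\dots,n$ that (5.10) holds at index $k$ and that

$$
0<\lambda'\sigma_k\le c_k\le\Lambda'/\rho_k. \tag{5.11}
$$

Assume both for all smaller indices. Then $r_k$ is defined, and (5.3) and (5.4) hold for $j<k$. Apply Section 5.1 with $l=k$ and with $c_k$ replaced by $z_k^TAz_k-c_{k-1}$, a choice for which (5.4) is trivial. By (5.5) this number is positive, so $c_{k-1}\rho_k\le\Lambda$. Together with $0\le c_{k-1}\rho_{k-1}\le\Lambda'$, this is (5.10) at index $k$.

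Hence (5.4) holds for the true $c_k$ as well. It gives the upper bound in (5.11) because $c_{k-1}\ge0$, and (5.5) gives the lower bound. The induction is complete.

Finally, (5.9) shows that $\beta_{i-1}/\gamma_i=(1+\mathcal O(\delta))\,c_{i-1}/c_i$. The product (1.3) therefore telescopes to $\mu_{jk}=(1+\mathcal O(n\delta))\,c_j/c_k$. For $j\le k$ we have $\sigma_j\ge1/\rho_j$ and $\sigma_k\ge\max\{1/\rho_j,1/\rho_k\}$, so (5.11) yields

$$
\frac{\lambda'}{\Lambda'}\,\frac{\rho_k}{\rho_j}\le\frac{c_j}{c_k}\le\frac{\Lambda'}{\lambda'}\min\Bigl\{1,\frac{\rho_k}{\rho_j}\Bigr\}.
$$

Since $\Lambda'/\lambda'=\kappa\,\bigl(1+\mathcal O((n+1)^2\delta\kappa)\bigr)$, a sufficiently large $C$ gives the following result.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $A$ be real symmetric positive definite, and let (1.1), (5.1) be run in the arithmetic of Section 2. Suppose that (5.2) holds and that no zero residual occurs up to index $n$. Then $\gamma_0,\dots,\gamma_n$ are negative, and for $0\le j\le k\le n$*

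$$
\frac{1-\vartheta}{\kappa}\,\frac{\|r_k\|^2}{\|r_j\|^2}\;\le\;\mu_{jk}\;\le\;(1+\vartheta)\,\kappa\,\min\Bigl\{1,\frac{\|r_k\|^2}{\|r_j\|^2}\Bigr\}. \tag{5.12}
$$

This contains [6, (9.9)] and, for $\epsilon=0$, [6, (9.8)]. It also gives [6, (9.10)] with $\kappa$ in place of $\kappa^2$. The exponent cannot be lowered further: exact CG with $A=\mathrm{diag}(1,\kappa)$, $\kappa>1$, and $r_0=(1,1)^T$ has $\mu_{01}=(\kappa-1)^2/(4\kappa)$.

## 6 Conclusions

The difference between the gaps of the two implementations is contained in (3.1). With two-term recurrences, each increment of the gap is a new local error. With three-term recurrences, it also carries the previous increment multiplied by $\beta_{j-1}/\gamma_j$.

For CG under condition (5.2), these factors telescope to nearly $c_j/c_k$, and $c_k$ stays close to the quadratic form $q_k^TAq_k$. This suffices to bound the multipliers in finite precision without a backward error analysis of the Lanczos process.
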